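\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\symm}{\mathbf S}
\newcommand{\K}{\mathcal K}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\diag}{\mathop{\mathbf{diag}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A direct proof of the complexity bound\\ for the semidefinite relaxation of sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a covariance matrix of size $n$, d'Aspremont, El Ghaoui, Jordan and Lanckriet showed that their penalized semidefinite relaxation of sparse PCA can be solved to absolute accuracy $\epsilon$ in $O(n^4\sqrt{\log n}/\epsilon)$ operations, when the penalty is normalized to one. We give a short, self-contained proof. The dual and primal variables become the real and imaginary parts of one matrix, and the duality gap becomes the maximum of an inner product. We replace the smoothing algorithm by a projection followed by a quarter turn, whose analysis is a single inequality that telescopes with no remainder. The resulting complexity is $O(n^4/\epsilon)$ with $O(n^2)$ memory, and strong duality is a by-product.
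\end{abstract}

\section{Introduction}
Sparse principal component analysis (PCA) looks for directions of large variance that involve only a few of the variables. Such directions are easier to interpret than ordinary principal components, but finding the best one is a hard combinatorial problem. D'Aspremont, El Ghaoui, Jordan and Lanckriet \cite{AEJL} relaxed it to a semidefinite program. Their main quantitative result is that a first-order method solves the penalized form of this program to accuracy $\epsilon$ in $O(n^4\sqrt{\log n}/\epsilon)$ operations and $O(n^2)$ memory.

Several routes to this result are known. The original one combines Nesterov's smoothing technique and accelerated gradient method \cite{Nes05} with the strong convexity of the matrix entropy \cite{Nes07}. Vu, Cho, Lei and Rohe \cite{VCLR} later solved the relaxation by the alternating direction method of multipliers (ADMM), using Euclidean projections. Wang, Berthet and Samworth \cite{WBS} applied Nemirovski's analysis of the extragradient method \cite{Nem}; after a rescaling, their bound already removes the factor $\sqrt{\log n}$. Finally, Lu and Yang \cite{LY} gave a short common analysis of ADMM and of the primal-dual method of Chambolle and Pock \cite{CP}. Combined with the projections just mentioned, it is the simplest earlier route that we know.

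In this paper, we exploit the fact that the primal and dual variables lie in the same space and are coupled only through its inner product. When they are packed into one complex matrix, the gradient field of the saddle-point problem is multiplication by $i$. The convergence proof then needs the obtuse-angle property of a projection, which we verify by hand, and the fact that multiplication by $i$ is a rotation through a right angle.

The iteration itself belongs to a known family. It is Tseng's forward-backward-forward method \cite{Tse} at its limiting step size, applied to a monotone plus skew splitting in the sense of Brice\~no-Arias and Combettes \cite{BC}. Rates of order $1/N$ for averages of such iterations were obtained by Bo\c{t} and Hendrich \cite{BH} and by Davis \cite{Dav}, and telescoping a squared distance is the standard device in this literature. Our contribution is the complex formulation of the relaxation, in which this device reduces to one line, and the complete elementary proof that results.

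Section~\ref{sec:relax} recalls the relaxation and states the result. Section~\ref{sec:geom} expresses the duality gap in complex form. Section~\ref{sec:alg} gives the algorithm and finishes the proof, and section~\ref{sec:compare} compares it with earlier ones.

\subsection*{Notation}
We write $\symm^n$ for the real symmetric $n\times n$ matrices and $\Delta_n=\{X\in\symm^n: X\succeq0,\ \Tr X=1\}$. The sum and the maximum of the absolute values of the entries of $X$ are $\ones^T|X|\ones$ and $\|X\|_\infty$, and $\Card(x)$ counts the nonzero entries of a vector $x$. We regard $\symm^n+i\,\symm^n$, where $i^2=-1$, as a real Euclidean space with inner product
\[
\langle B+iC,\;B'+iC'\rangle=\Tr(BB')+\Tr(CC')
\]
and norm $\|\cdot\|_F$. Since $i(B+iC)=-C+iB$, we have $\langle iZ,Z\rangle=0$ and $\|iZ\|_F=\|Z\|_F$ for every $Z$. As in \cite{AEJL}, arithmetic is exact, and an eigenvalue decomposition in $\symm^n$ is charged $O(n^3)$ operations and $O(n^2)$ memory.

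\section{Semidefinite Relaxation}\label{sec:relax}
In this section, we recall the pair of problems whose complexity is analyzed in \cite[\S5]{AEJL}, and say precisely what is to be proved.

\subsection{The Primal Problem}
Let $A\in\symm^n$ and $\rho>0$. The penalized relaxation is
\begin{equation}\label{eq:primal}
\begin{array}{ll}
\mbox{maximize} & \Tr(AX)-\rho\,\ones^T|X|\ones\\
\mbox{subject to} & X\in\Delta_n.
\end{array}
\end{equation}
Its value bounds the sparse PCA objective $x^TAx-\rho\Card(x)^2$ from above on unit vectors $x\in\reals^n$. Indeed, $X=xx^T$ is feasible and $\ones^T|X|\ones=\|x\|_1^2\le\Card(x)\le\Card(x)^2$.

\subsection{The Duality Gap}
The dual problem, in the variable $U\in\symm^n$, is
\begin{equation}\label{eq:dual}
\begin{array}{ll}
\mbox{minimize} & \lmax(A+U)\\
\mbox{subject to} & \|U\|_\infty\le\rho,
\end{array}
\end{equation}
and the accuracy of a feasible pair is measured by
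\[
\gap(U,X)=\lmax(A+U)-\Tr(AX)+\rho\,\ones^T|X|\ones .
\]
We prove the following result. \emph{Problems \eqref{eq:primal} and \eqref{eq:dual} have the same optimal value. For every $N\ge1$, the first $N$ iterations of the algorithm in section~\ref{sec:alg} produce a feasible pair $(\bar U,\bar X)$ with
\begin{equation}\label{eq:main}
\gap(\bar U,\bar X)\le\frac{n\rho}{N}.
\end{equation}
Each iteration takes $O(n^3)$ operations, and the total memory is $O(n^2)$.}

\section{A Geometric Interpretation}\label{sec:geom}
We represent a feasible pair $(U,X)$ by the point $P=A+U+iX$ of the convex set
\[
\K=\{A+U+iX:\ U\in\symm^n,\ \|U\|_\infty\le\rho,\ X\in\Delta_n\}.
\]
If $Q=A+U'+iX'$ is a second point of $\K$, then
\[
\langle iP,Q\rangle=\Tr\big((A+U)X'\big)-\Tr(AX)-\Tr(U'X).
\]
The maximum of the first term over $X'\in\Delta_n$ is $\lmax(A+U)$. The maximum of $-\Tr(U'X)$ is $\rho\,\ones^T|X|\ones$, attained at $U'_{jl}=-\rho\,\mathrm{sgn}(X_{jl})$. Therefore
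\begin{equation}\label{eq:gap}
\gap(U,X)=\max_{Q\in\K}\ \langle iP,Q\rangle .
\end{equation}
The choice $Q=P$ shows that the gap is nonnegative. Moreover, the eigenvalues of $X'$ are nonnegative and sum to one, so every $Q\in\K$ satisfies
\begin{equation}\label{eq:radius}
\|Q-A\|_F^2=\|U'\|_F^2+\|X'\|_F^2\le n^2\rho^2+1 .
\end{equation}

\section{Algorithm}\label{sec:alg}
We first show how to make \eqref{eq:gap} small using the Euclidean projection $\Pi$ onto $\K$. All we need is that $\Pi(W)\in\K$ and
\begin{equation}\label{eq:proj}
\langle W-\Pi(W),\;Q-\Pi(W)\rangle\le0\qquad\mbox{for all }Q\in\K .
\end{equation}
We then give a formula for $\Pi$ and check \eqref{eq:proj} from it.

\subsection{A Quarter-Turn Technique}
Start from $Z_0=A$ and set
\begin{equation}\label{eq:iter}
P_k=\Pi(Z_k+iZ_k),\qquad Z_{k+1}=P_k+i(P_k-Z_k).
\end{equation}
Thus $Z_{k+1}$ is obtained by turning $Z_k$ through a right angle about $P_k$. For every $Q\in\K$,
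\begin{equation}\label{eq:key}
\boxed{\ \langle iP_k,Q\rangle\ \le\ \langle Z_{k+1}-Z_k,\;Q-P_k\rangle\ =\ \tfrac12\|Q-Z_k\|_F^2-\tfrac12\|Q-Z_{k+1}\|_F^2 .\ }
\end{equation}
The inequality is \eqref{eq:proj} at $W=Z_k+iZ_k$, because $W-P_k=iP_k-(Z_{k+1}-Z_k)$ and $\langle iP_k,P_k\rangle=0$. The equality follows by expanding both squares about $P_k$, which is equidistant from $Z_k$ and $Z_{k+1}$.

Let $\bar P=A+\bar U+i\bar X\in\K$ be the average of $P_0,\dots,P_{N-1}$. Averaging \eqref{eq:key} gives $\langle i\bar P,Q\rangle\le\|Q-A\|_F^2/(2N)$, so by \eqref{eq:gap} and \eqref{eq:radius},
\begin{equation}\label{eq:rate}
\gap(\bar U,\bar X)\le\frac{n^2\rho^2+1}{2N}.
\end{equation}

\subsection{Application to Sparse PCA}
Dividing $A$, $U$ and $\rho$ by $n\rho$, with $X$ unchanged, divides the gap by $n\rho$. We run \eqref{eq:iter} on this rescaled problem. Its penalty is $1/n$, so \eqref{eq:rate} bounds its gap by $1/N$, and scaling back gives \eqref{eq:main}. As the gap is always nonnegative and can be made arbitrarily small, \eqref{eq:primal} and \eqref{eq:dual} have the same value.

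It remains to compute $\Pi$. For $W=B+iC$, we set $\Pi(W)=A+U+iX$, with $U$ and $X$ given by the two steps below. For $Q=A+U'+iX'\in\K$, the left side of \eqref{eq:proj} is
\begin{equation}\label{eq:split}
\Tr\big((B-A-U)(U'-U)\big)+\Tr\big((C-X)(X'-X)\big),
\end{equation}
and each step makes one of these terms nonpositive. Both formulas are standard (see \cite{HWC,VCLR,WBS}).

\paragraph{Step 1}
Let $U$ be $B-A$ with every entry clipped to $[-\rho,\rho]$. An entry of $B-A-U$ can be positive only where $U_{jl}=\rho$, and negative only where $U_{jl}=-\rho$. Hence the first term of \eqref{eq:split} is a sum of nonpositive products.

\paragraph{Step 2}
Write $C=V\diag(d)V^T$ with $V$ orthogonal and $d_1\ge\dots\ge d_n$, and set
\[
t=\max_{1\le m\le n}\frac{d_1+\dots+d_m-1}{m},\qquad h_j=\max(d_j-t,0),\qquad X=V\diag(h)V^T .
\]
By the choice of $t$ we have $\sum_jh_j=\max_{0\le m\le n}\sum_{j\le m}(d_j-t)=1$, so $X\in\Delta_n$. The eigenvalues $d_j-h_j$ of $C-X$ are at most $t$, and equal $t$ whenever $h_j>0$. Hence
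\[
\Tr\big((C-X)X'\big)\le t=\Tr\big((C-X)X\big),
\]
so the second term of \eqref{eq:split} is nonpositive too. This proves \eqref{eq:proj}.

\paragraph{Complexity}
An iteration consists of one real symmetric eigenvalue decomposition, one matrix product and $O(n^2)$ further operations. Only $A$, $Z_k$ and the running sum of the $P_k$ are kept between iterations. This completes the proof of the result stated in section~\ref{sec:relax}.

In particular, after $\lceil n\rho/\epsilon\rceil$ iterations the gap is at most $\epsilon$, which certifies that both $\bar X$ and $\bar U$ are $\epsilon$-optimal. With the normalization $\rho=1$ of \cite{AEJL}, and up to rounding, this is $n/\epsilon$ iterations, against $2\sqrt2\,n\sqrt{\log n}/\epsilon$ there. The total number of operations is
\[
O(n^4/\epsilon),
\]
uniformly in $A$, which implies the bound $O(n^4\sqrt{\log n}/\epsilon)$.

\section{Comparison with Earlier Proofs}\label{sec:compare}
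Every route needs the saddle-point form of the problem, a bound on the size of the feasible sets, and formulas for an entrywise step and a spectral step. The routes differ in the convergence argument, which here is the line \eqref{eq:key}.

\subsection{Smoothing}
The proof in \cite{AEJL} imports three theorems from \cite{Nes05,Nes07}: strong convexity of the matrix entropy in the trace norm, Lipschitz continuity of the gradient of a smoothed maximum, and convergence of the accelerated gradient method. None of them is used above, and neither is the minimax theorem.

\subsection{Extragradient Methods}
The method in \cite{WBS} projects twice per iteration and has error at most $(n^2\rho^2+1)/(\sqrt2N)$. The underlying proof \cite{Nem} combines two projection inequalities and then absorbs a cross term by the Cauchy--Schwarz inequality and a Lipschitz bound. The general analysis of Tseng's method uses one projection inequality, but has a remainder $\|Z_{k+1}-P_k\|_F^2-\|Z_k-P_k\|_F^2$ that must be controlled through a step size and a Lipschitz constant. Inequality \eqref{eq:key} is what that analysis becomes when the correction step is a rotation: the remainder is zero and there is nothing to estimate.

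\subsection{ADMM and Primal-Dual Methods}
The four-line argument of \cite[Theorem~1]{LY} concerns an abstract implicit iteration. To apply it, one rewrites the optimality conditions of the successive updates as a single subdifferential inclusion with a block matrix \cite[Lemmas~2 and~3]{LY}. One then checks that this matrix is positive semidefinite and bounds the feasible sets in the seminorm that it defines. The proof above needs no such reduction. It applies \eqref{eq:proj} once to the explicit iteration \eqref{eq:iter}, and measures all distances in the Frobenius norm.

\end{document}
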